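\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}

\title{A Wiener--Hopf Formula for Optimal Equilibria of\\ One-Sided Time-Inconsistent Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine an optimal equilibrium for the infinite-horizon stopping of an arbitrary real L\'evy process. The discount function is log sub-additive, and the payoff is continuous, non-decreasing and log-concave, subject to integrability conditions that hold for all bounded payoffs. The equilibrium is a half-line whose endpoint is given explicitly by the ascending ladder process. No plan that every future self is willing to continue, even a history-dependent or randomized one, stops later. When the initial discount rate is finite, the same half-line solves a {\it classical} stopping problem, with a substitute discount factor that does not depend on the payoff: the discount clock is reset whenever the state reaches a new maximum. This reduction also holds for regular diffusions, with log-concavity measured in a suitable scale. In L\'evy models, under additional smoothness and non-degeneracy conditions, the closed half-line is the only closed weak equilibrium. As applications, we find the exercise boundary of the perpetual American put in every exponential L\'evy model, and show that for each non-exponential discount function in our class, mean-preserving noise can lower the value of the put.
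\end{abstract}

\section{Introduction}

An agent who discounts non-exponentially and cannot bind her future selves is advised by Strotz \cite{Strotz} to plan consistently: she should discard the plans that she would later abandon, and choose the best of the rest. For stopping problems, Huang and Nguyen-Huu \cite{HN} formulated the surviving plans as {\it equilibria}, and Huang and Zhou \cite{HZd,HZ} made the choice among them. They proved in \cite{HZ} that, for a one-dimensional diffusion and a log sub-additive discount function, the intersection of all closed equilibria is an {\it optimal equilibrium}, which dominates every other one at every state. Existence results have since been obtained for Markov chains \cite{BZZ} and, within a class of policies, for multi-dimensional continuous processes \cite{HW}. The stronger notion of a {\it weak} equilibrium is studied in \cite{CL,BZZ,BWZ,WZ}.

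These results describe the optimal equilibrium as an intersection, or as the limit of an iteration. To locate it in a given model, one has to rule out every smaller stopping region. This is done in \cite[Section 6]{HZ} for three problems under hyperbolic discounting, using explicit Brownian hitting-time formulas. Other explicit equilibrium thresholds under non-exponential discounting, such as those in \cite{GW,EWZ}, also rest on geometric Brownian motion. Under exponential discounting much more is known. Wiener--Hopf factors give the thresholds for calls, puts and powers under general L\'evy processes \cite{DLT,Mordecki,NS}, and Lin and Yao \cite{LY} showed that increasing log-concave payoffs always lead to one-sided solutions.

Strotz also proposed a way to compute the consistent plan: the agent should optimize as if she discounted exponentially, at her initial rate. Pollak \cite{Pollak} showed that this is wrong in general. One may still ask whether some other substitute for the true discount function, chosen without reference to the payoff, turns consistent planning into optimization.

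In this paper we find such a substitute for one-sided stopping problems, and use it to solve them. Let $\delta$ be the discount function and $X$ the state process. Cut $[0,t]$ at the times when $X$ sets a new record, discount each piece separately, and multiply:
\[
D_t=e^{-r_0\cdot(\text{time spent setting records})}\prod_{\text{gaps $I$ between records}}\delta(|I|),
\]
where $r_0$ is the initial discount rate. Our main result, Theorem~\ref{t:main}, applies to every real L\'evy process, every continuous log sub-additive $\delta$ decreasing to zero, and every continuous, non-decreasing, log-concave payoff $f$ that satisfies the two integrability conditions of \cite{HZ}. It states that a half-line $(a^*,\infty)$ is an optimal equilibrium, with $a^*$ given by \eqref{astar}. The half-line also dominates every history-dependent or randomized plan that no self wishes to cut short. If $r_0<\infty$, its entry time maximizes $\E^x[D_\tau f(X_\tau)]$ over {\it all} stopping times. For a strictly increasing process $D_t=e^{-r_0t}$, which is Strotz's prescription. Theorem~\ref{t:diff} gives the corresponding reduction for diffusions.

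For example, let $\delta(t)=\int e^{-rt}F(dr)$, and consider a perpetual put with strike $K$ on an asset with price $e^{-X}$. If $\kappa$ is the bivariate Laplace exponent of the ascending ladder process of $X$, the put is exercised when the price falls below
\begin{equation}\label{intro}
s^*=K\,\frac{\int\kappa(r,0)F(dr)}{\int\kappa(r,1)F(dr)},
\end{equation}
with $s^*=K$ if the integrals diverge. This contains both Mordecki's formula \cite{Mordecki}, where $F$ is a point mass, and the formula of \cite[Section 6.3]{HZ}, where $X$ is a Brownian motion with drift and $F$ is an exponential law.

It is natural to ask whether the agent has any other credible choice. Theorem~\ref{t:weak} shows that $[a^*,\infty)$ is the only closed weak equilibrium, provided that $\delta$ is $C^1$, that $X$ is neither compound Poisson nor non-increasing, and that $f$ vanishes somewhere and is strictly log-concave elsewhere. For the put on a geometric Brownian motion with non-negative drift, under hyperbolic discounting, such a result is in \cite[Proposition 6.4]{BWZ}. Two further consequences have no counterpart under exponential discounting. If $X$ has a Gaussian part and $\delta(t)=e^{-t^\alpha}$ with $0<\alpha\le1/2$, the put is exercised as soon as it is in the money (Proposition~\ref{p:never}). And for every non-exponential $\delta$ in our class, there is a model in which mean-preserving noise hastens exercise and lowers the value (Proposition~\ref{p:noise}).

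Several of our tools come from earlier work. Representing a payoff as an expected function of the maximum is a classical device \cite{DLT,NS,BEK,CST}, as is reading a threshold off one ladder step \cite{CI,LY}. It was applied in \cite{CL} to a call with a state-dependent strike under exponential discounting. Averaging over discount rates is the method of \cite{EWZ}. Lemma~\ref{l:comp}(ii) below is \cite[Lemma 3.1]{HZ} in a different form, and our use of a variable strike was suggested by the rescaling in \cite[Section 6.3]{HZ}. Eliminating plans step by step from a region where stopping is dominant is in the spirit of \cite{FP,BZZ}. Wang and Zhou \cite{WZ} also relate an equilibrium to a classical problem, but theirs has a running reward built from the unknown equilibrium. The new ingredients here are the factor $D$, which is known in advance, and the estimate in Section~\ref{s:lower}. That estimate shows that $D$ and $\delta$ nearly agree for a self close to the highest level at which anyone waits, however the continuation region is scattered and whatever the jumps.

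The paper is organized as follows. Section~\ref{s:setup} sets up the problem and defines $a^*$. Section~\ref{s:first} solves the classical problem with discount factor $D$. Section~\ref{s:main} proves the main result, Section~\ref{s:weak} treats weak equilibria, and Section~\ref{s:ex} contains the examples.

\section{The Setup and Preliminaries}\label{s:setup}

Let $(\Omega,\F,\mathbb F,\P)$ satisfy the usual conditions, and let $X$ be an adapted real process such that $X-X_0$ is an $\mathbb F$-L\'evy process, with L\'evy measure $\Pi$. The filtration may be larger than that of $X$, which allows for randomization. We write $\P^x,\E^x$ when $X_0=x$; under $\P$ the initial state may be random. Let $\vartheta_t$ be the shift on paths of $X$, and set
\[
\overline X_t:=\sup_{s\le t}X_s,\qquad \tau_a:=\inf\{t\ge0:X_t>a\},\quad a\in[-\infty,\infty].
\]
Stopping times may be infinite. Discount factors and discounted payoffs are zero at time $\infty$, and $\infty\cdot0=0$. The next two assumptions are in force throughout.

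\begin{assumption}\label{a:delta}
The function $\delta:[0,\infty)\to(0,1]$ is continuous and non-increasing, with $\delta(0)=1$ and $\delta(t)\to0$ as $t\to\infty$, and
\begin{equation}\label{DI}
\delta(s)\delta(t)\le\delta(s+t),\quad s,t\ge0.
\end{equation}
\end{assumption}

\begin{assumption}\label{a:f}
The function $f:\R\to[0,\infty)$ is continuous, non-decreasing, log-concave, and not identically zero. For each $x$,
\begin{equation}\label{int}
\delta(t)f(X_t)\to0\ \ \P^x\text{-a.s. as }t\to\infty,\qquad \E^x\Big[\sup_{t\ge0}\delta(t)f(X_t)\Big]<\infty.
\end{equation}
\end{assumption}

The conditions in \eqref{int} are those of \cite{HZ}, and they hold whenever $f$ is bounded. Let $x_0:=\inf\{f>0\}\in[-\infty,\infty)$. On $(x_0,\infty)$ the payoff is locally Lipschitz, and $f'$ denotes its left derivative.

Both $-\log\delta$ and $1-\delta$ are non-decreasing and sub-additive. Any such function $g$ satisfies $g(t)\le\lceil t/s\rceil g(s)$. It follows that the {\it initial discount rate}
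\[
r_0:=\lim_{t\downarrow0}\frac{-\log\delta(t)}{t}=\sup_{t>0}\frac{-\log\delta(t)}{t}\in(0,\infty]
\]
exists, and that, with $c_\delta:=(1-\delta(1))/2>0$,
\begin{equation}\label{bounds}
\delta(t)\ge e^{-r_0t},\qquad 1-\delta(t)\ge c_\delta\,(t\wedge1).
\end{equation}

\subsection{Equilibria and Sustainable Plans}

For a Borel set $R$ and $\eps\ge0$, let
\[
\rho_R:=\inf\{t>0:X_t\in R\},\qquad\rho_R^\eps:=\inf\{t\ge\eps:X_t\in R\},\qquad J(x,R):=\E^x[\delta(\rho_R)f(X_{\rho_R})].
\]

\begin{definition}[\cite{HN,HZ}]
A Borel set $R$ is an equilibrium if $f\ge J(\cdot,R)$ on $R$ and $f\le J(\cdot,R)$ off $R$. Its value is $V(x,R):=f(x)\vee J(x,R)$. An equilibrium is optimal if its value is at least that of every other equilibrium, at every $x$.
\end{definition}

We will compare our candidate with a much larger class.

\begin{definition}
A stopping time $\tau$ is a sustainable plan if, for every stopping time $\sigma$,
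\[
\E[\delta(\tau-\sigma)f(X_\tau)\mid\F_\sigma]\ge f(X_\sigma)\quad\text{on }\{\sigma<\tau\}.
\]
\end{definition}

This asks only that no self who is told to wait would prefer to stop. If $\P(\sigma<\tau)>0$, we can {\it restart} the plan at $\sigma$. Indeed, under $\P(\cdot\mid\sigma<\tau)$ the time $\tau-\sigma$ is a strictly positive sustainable plan for the process $X_{\sigma+t}$ and the filtration $\F_{\sigma+t}$.

\begin{lemma}\label{l:comp}
The following hold for any non-negative Borel payoff.
\begin{itemize}
\item[(i)] If $f\le J(\cdot,R)$ off $R$, then $\rho^0_R$ is sustainable. If $R$ is an equilibrium, then $V(x,R)=\E^x[\delta(\rho_R^0)f(X_{\rho_R^0})]$.
\item[(ii)] If $\tau$ is sustainable and $\sigma\le\sigma'\le\tau$ are stopping times, then on $\{\sigma<\infty\}$,
\[
\E[\delta(\sigma'-\sigma)f(X_{\sigma'})\mid\F_\sigma]\le\E[\delta(\tau-\sigma)f(X_\tau)\mid\F_\sigma].
\]
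\end{itemize}
\end{lemma}

\begin{proof}
(i) On $\{\sigma<\rho^0_R\}$ we have $X_\sigma\notin R$, so the strong Markov property gives the first claim. The second holds because $V=f$ on $R$ and $V=J$ off $R$. For (ii), use $\delta(\tau-\sigma)\ge\delta(\sigma'-\sigma)\delta(\tau-\sigma')$ and condition on $\F_{\sigma'}$.
\end{proof}

\subsection{The Ladder Process and the Threshold}

The set $\A$ of {\it record times} consists of $0$ and the support of the measure $d\overline X$. We call $X$ {\it regular} if $\tau_0=0$ $\P^0$-a.s. Otherwise $X$ is {\it irregular}; then, $\P^0$-a.s., $\tau_0>0$, and $X_{\tau_0}>0$ on $\{\tau_0<\infty\}$.

We recall the ascending ladder process $(T_\ell,H_\ell)_{\ell<\ell_\infty}$; see \cite[Chapter VI]{Bertoin} or \cite[Chapter 6]{Kyp}. If $X$ is regular, $T$ is the right-continuous inverse of a local time at the supremum. If $X$ is irregular, $T$ steps through the successive record times at the rings of an independent unit-rate Poisson clock. In both cases $H_\ell=X_{T_\ell}-X_0$. The pair $(T,H)$ is a bivariate subordinator with drift $(d_T,d_H)$ and L\'evy measure $\Lambda(dt,dh)$, killed at a time $\ell_\infty$ with rate $k\ge0$. In the irregular case,
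\begin{equation}\label{irr}
d_T=d_H=0,\qquad k=\P^0(\tau_0=\infty),\qquad\Lambda(dt,dh)=\P^0(\tau_0\in dt,\,X_{\tau_0}\in dh).
\end{equation}
Almost surely, $\A$ is the closure of the range of $T$. For $a\ge X_0$, let $\ell_a$ be the first $\ell$ at which $X_0+H_\ell$ passes above $a$ or the process is killed. Then $(\tau_a,X_{\tau_a})=(T_{\ell_a},X_0+H_{\ell_a})$ if $\ell_a<\ell_\infty$, and $\tau_a=\infty$ otherwise.

For $\theta\ge0$ and $x>x_0$, define
\begin{align}
\kappa_\delta(\theta)&:=k+r_0d_T+d_H\theta+\int\big(1-\delta(t)e^{-\theta h}\big)\Lambda(dt,dh),\qquad q:=\kappa_\delta(0)\in(0,\infty],\label{kappa}\\
B(x)&:=d_Hf'(x)+\int\delta(t)\big(f(x+h)-f(x)\big)\Lambda(dt,dh).\notag
\end{align}
Thus $qf(x)$ is the cost of waiting for one more record, and $B(x)$ is the gain. By \eqref{bounds}, $q<\infty$ if $r_0<\infty$. The {\it index} and the {\it threshold} are
\begin{equation}\label{astar}
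\gamma(x):=f(x)-\frac{B(x)}{q},\qquad a^*:=\inf\{x>x_0:\ B(x)<qf(x)\}.
\end{equation}
We set $\gamma^+:=0$ on $(-\infty,x_0]$.

\begin{lemma}\label{l:index}
For $x>x_0$, both $B(x)$ and $\int_{z>1}f(x+z)\Pi(dz)$ are finite. The function $\gamma^+$ is non-decreasing and left-continuous.
\end{lemma}

\begin{proof}
Suppose $\Lambda(h>1)>0$, and let $s$ be the first time at which $\Delta H_s>1$. On $\{s<\ell_\infty\}$, which has positive probability,
\[
\sup_t\delta(t)f(X_t)\ge\delta(T_{s-})\,\delta(\Delta T_s)f(x+\Delta H_s)\quad\P^x\text{-a.s.}
\]
The jump is independent of this event and of $T_{s-}$, and its law is proportional to $\Lambda$ restricted to $\{h>1\}$. By \eqref{int}, the part $\{h>1\}$ of the integral in $B(x)$ is finite. The rest is finite because $f$ is locally Lipschitz. The claim about $\Pi$ follows in the same way from the first jump of $X$ larger than $1$, if we start so high that the position before that jump exceeds $x$ with positive probability.

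By log-concavity, $f'(x)/f(x)$ and $f(x+h)/f(x)$ are non-increasing and left-continuous in $x$. So is $B/f$, by dominated convergence. Finally, $\gamma^+=f\cdot(1-B/(qf))^+$.
\end{proof}

For each $K\ge0$ we can therefore write $\{\gamma^+>K\}=(a_K,\infty)$, with $a_K\in[-\infty,\infty]$ and $a_0=a^*$. If $q=\infty$, then $\gamma=f$ and $a^*=x_0$.

\section{The First Result: A Substitute Discount Factor}\label{s:first}

For a closed set $A\subseteq[0,\infty)$, let
\[
D_t(A):=e^{-r_0|A\cap[0,t]|}\prod_I\delta(|I|),
\]
where $|\cdot|$ is Lebesgue measure and $I$ runs over the components of $(0,t)\setminus A$. This is the discount factor of an agent whose clock is reset at each point of $A$. We put $D_t:=D_t(\A)$. It is adapted and non-increasing in $t$.

\begin{lemma}\label{l:D}
If $A\subseteq A'$, then $D_t(A')\le D_t(A)$. In particular:
\begin{itemize}
\item[(i)] $e^{-r_0t}\le D_t\le\delta(t)$;
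\item[(ii)] $D_s\cdot(D_t\circ\vartheta_s)\le D_{s+t}$, with equality if $s\in\A$ and $X_s=\overline X_s$;
\item[(iii)] if an open subinterval of $(0,t)$ of length $u$ contains no record time, then $D_t\ge\delta(u)e^{-r_0(t-u)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I$ be a component of $(0,t)\setminus A$, and let $I_1,I_2,\dots$ be the components of $I\setminus A'$. By \eqref{DI},
\[
\delta(|I|)\ge\delta\Big(|I|-\sum_{j\le n}|I_j|\Big)\prod_{j\le n}\delta(|I_j|).
\]
As $n\to\infty$, the first factor tends to $\delta(|I\cap A'|)\ge e^{-r_0|I\cap A'|}$. Multiplying over $I$ proves the monotonicity. Then (i) and (iii) follow by comparing $\A$ with $\{0\}$, with $[0,\infty)$, and with the complement of the subinterval. For (ii), note that $\A\subseteq(\A\cap[0,s])\cup(s+\A\circ\vartheta_s)$, with equality in the stated case.
\end{proof}

Suppose $q<\infty$. Let $Z_\ell:=D_{T_\ell}=e^{-r_0d_T\ell}\prod_{s\le\ell}\delta(\Delta T_s)$ for $\ell<\ell_\infty$, and $Z_\ell:=0$ afterwards. The exponential formula for Poisson point processes gives $\E[Z_\ell e^{-\theta H_\ell}]=e^{-\ell\kappa_\delta(\theta)}$. Hence
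\begin{equation}\label{pi}
\pi(dh):=q\,\E\int_0^\infty Z_\ell\,1_{\{H_\ell\in dh\}}\,d\ell\quad\text{satisfies}\quad\int e^{-\theta h}\pi(dh)=\frac{\kappa_\delta(0)}{\kappa_\delta(\theta)}.
\end{equation}
This probability measure on $[0,\infty)$ takes the place of the Wiener--Hopf factor.

\begin{lemma}\label{l:dynkin}
Suppose $q<\infty$. For all $x$ and $a$,
\begin{equation}\label{tail}
\E^x[D_{\tau_a}]=\pi\big((a-x,\infty)\big).
\end{equation}
For $x_0<x\le a<\infty$ and $K\in\R$,
\begin{equation}\label{dynkin}
\E^x\big[D_{\tau_a}(f(X_{\tau_a})-K)\big]-(f(x)-K)=\int_{[0,a-x]}\big(K-\gamma(x+h)\big)\pi(dh).
\end{equation}
\end{lemma}

\begin{proof}
The process $Z_\ell f(x+H_\ell)$ has finite variation. Counting the killing as a jump with $\Delta T=\infty$, we have
\begin{align*}
Z_{\ell_a}f(x+H_{\ell_a})-f(x)={}&\int_0^{\ell_a}Z_s\,(d_Hf'-r_0d_Tf)(x+H_s)\,ds\\
&+\sum_{s\le\ell_a}Z_{s-}\,\delta(\Delta T_s)\big(f(x+H_s)-f(x+H_{s-})\big)\\
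&-\sum_{s\le\ell_a}Z_{s-}\big(1-\delta(\Delta T_s)\big)f(x+H_{s-}).
\end{align*}
For $s\le\ell_a$ the point $x+H_{s-}$ lies in $[x,a]$, where $f$ and $B$ are bounded. Also $\E\int_0^\infty Z_s\,ds=1/q$. By the compensation formula, the right side has expectation $\E\int_0^{\ell_a}Z_s(B-qf)(x+H_s)\,ds$. This is \eqref{dynkin} for $K=0$. The case $f\equiv1$ gives \eqref{tail}, which is trivial for $a<x$. The two together give \eqref{dynkin} for all $K$.
\end{proof}

\begin{proposition}\label{p:sust}
Let $K\ge0$ and $a\in\R$ with $\gamma^+(a)\le K$. Then
\[
\E^x\big[\delta(\tau_a)(f(X_{\tau_a})-K)^+\big]\ge(f(x)-K)^+\quad\text{for all }x.
\]
Hence $\tau_a$ is sustainable for the payoff $(f-K)^+$.
\end{proposition}

\begin{proof}
Only points $x\le a$ with $f(x)>K$ need checking. If $q=\infty$ there are none, since $\gamma=f$. If $q<\infty$, the right side of \eqref{dynkin} is non-negative, and $\delta(\tau_a)\ge D_{\tau_a}$.
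\end{proof}

We can now solve the classical problem with discount factor $D$.

\begin{proposition}\label{p:classical}
Suppose $q<\infty$. Then $a^*<\infty$, and for every $x$,
\begin{equation}\label{U}
U(x):=\int\gamma^+(x+h)\pi(dh)=\sup_\tau\E^x[D_\tau f(X_\tau)]=\E^x[D_{\tau_{a^*}}f(X_{\tau_{a^*}})].
\end{equation}
We have $U(x)=f(x)$ for $x\ge a^*$. If $K\ge0$, and $X_0$ is bounded with $X_0>a_K$, then every stopping time $\tau$ satisfies
\begin{equation}\label{slack}
\E[D_\tau f(X_\tau)]\le\E[f(X_0)]-K\,\E[1-D_\tau].
\end{equation}
\end{proposition}

\begin{proof}
Let $a\to\infty$ in \eqref{dynkin} with $K=0$. By \eqref{int},
\[
f(x)=\lim_{a\to\infty}\int_{[0,a-x]}\gamma(x+h)\pi(dh),\quad x>x_0.
\]
Hence $a^*<\infty$, $U\ge f$ everywhere, and $U=f$ on $(a^*,\infty)$. As $U$ is non-decreasing and $f$ is continuous, equality also holds at $a^*$ when it is finite.

Put $h_L(x):=\E^x[D_{\tau_{a_L}}]$ for $L\ge0$. By \eqref{tail}, $U=\int_0^\infty h_L\,dL$. For any stopping time $\tau$, we have $\tau+\tau_{a_L}\circ\vartheta_\tau\ge\tau_{a_L}$. The strong Markov property and Lemma~\ref{l:D}(ii) therefore give
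\begin{equation}\label{hL}
\E[D_\tau h_L(X_\tau)]\le\E\big[D_{\tau+\tau_{a_L}\circ\vartheta_\tau}\big]\le\E[h_L(X_0)].
\end{equation}
Integrating in $L$ yields $\E^x[D_\tau f(X_\tau)]\le\E^x[D_\tau U(X_\tau)]\le U(x)$. For $\tau=\tau_{a^*}$ all of these inequalities are equalities, which proves \eqref{U}.

If $X_0>a_K$, then $h_L(X_0)=1$ for $L\le K$, and $U(X_0)=f(X_0)$. Use $h_L\le1$ for $L\le K$ and \eqref{hL} for $L>K$. This gives $\E[D_\tau U(X_\tau)]\le K\E[D_\tau]+\E[f(X_0)]-K$, and \eqref{slack} follows.
\end{proof}

\section{Identification of an Optimal Equilibrium}\label{s:main}

Proposition~\ref{p:classical} does not yet restrict the agent's plans, because her true discount factor is larger than $D$. We say that a plan $\tau$ has {\it ceiling} $b$ if $\tau\le\tau_b$ a.s. We show first that every sustainable plan has a finite ceiling, and then that any ceiling above $a^*$ can be lowered.

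\subsection{Existence of a Ceiling}

\begin{lemma}\label{l:ceiling}
There exists $b<\infty$ such that every sustainable plan has ceiling $b$.
\end{lemma}

\begin{proof}
{\bf Step 1: the limiting exponential payoff.} For $x>x_0$, let
\[
f_x(y):=\frac{f(x+y)}{f(x)},\qquad\theta_x:=\frac{f'(x)}{f(x)},\qquad\theta:=\lim_{x\to\infty}\theta_x,\qquad G_x(y):=\big(f_x(y)-e^{\theta y}\big)^+.
\]
Log-concavity gives $f_x(y)\le e^{\theta_xy}$ for all $y$, and $f_x(y)\ge e^{\theta y}$ for $y\ge0$. It also shows that $G_x(y)$ is non-decreasing in $y$ and decreases to $0$ as $x\to\infty$.

Since $e^{\theta y}\le1+f_x(y)$, \eqref{int} implies that $\E^0[e^{\theta X_t}]=e^{\mu t}$ for some $\mu\in\R$, and that $\hat\delta(t):=\delta(t)e^{\mu t}\to0$. From $\hat\delta(t)^n\le\hat\delta(nt)$ we get $\hat\delta(t)<1$ for all $t>0$. Thus $\sup_{t\ge1}\hat\delta(t)=e^{-2c}$ for some $c>0$. Taking $n=\lceil1/t\rceil$ for $t<1$, we conclude that
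\begin{equation}\label{hat}
\hat\delta(t)\le e^{-c(t\wedge1)},\quad t\ge0.
\end{equation}

{\bf Step 2: comparison with that payoff.} Let $b>x_0$, and suppose a sustainable plan does not have ceiling $b$. Restarting it at $\tau_b$, we may assume that $X_0\ge b$ and $\tau>0$. With $Y:=X-X_0$, sustainability gives
\begin{equation}\label{one}
\E[\delta(\tau)f_{X_0}(Y_\tau)]\ge1.
\end{equation}
Let $M_t:=e^{\theta Y_t-\mu t}$, $\xi:=1\wedge\inf\{t:|Y_t|>1\}$, and $m:=\E[\tau\wedge\xi]>0$. Below, $C$ denotes constants independent of $b$ and of the plan. Dynkin's formula gives
\begin{equation}\label{C2}
\big|\E\big[e^{-\lambda(\tau\wedge\xi)}\chi(Y_{\tau\wedge\xi})\big]\big|\le C\|\chi\|_{C^2}\,m
\end{equation}
for $\lambda\in\{0,c+\mu\}$ and $\chi\in C_b^2$ with $\chi(0)=0$. The same holds conditionally on $\F_0$. Taking $\chi\ge0$ equal to $1$ outside $(-1,1)$, and using Markov's inequality for $\{\tau\wedge\xi=1\}$, we obtain $\P(\xi\le\tau)\le Cm$.

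Let $\chi_x(y)$ be $e^{\theta_xy}-e^{\theta y}$ times a fixed smooth cutoff equal to $1$ on $[-1,1]$. Then $\sup_{x\ge b}\|\chi_x\|_{C^2}\to0$ as $b\to\infty$. By \eqref{hat}, on $\{\tau<\infty\}$,
\[
\delta(\tau)f_{X_0}(Y_\tau)\le e^{-c(\tau\wedge\xi)}M_\tau+e^{-(c+\mu)\tau}\chi_{X_0}(Y_\tau)1_{\{\tau<\xi\}}+\delta(\tau-\xi)G_b(Y_\tau)1_{\{\xi\le\tau\}}.
\]
The first term has expectation at most
\[
\E\big[e^{-c(\tau\wedge\xi)}M_{\tau\wedge\xi}\big]=1-c\,\E\int_0^{\tau\wedge\xi}e^{-ct}M_t\,dt\le1-c'm,\qquad c':=ce^{-c-\theta-|\mu|}.
\]
The second has expectation at most $Cm\sup_{x\ge b}\|\chi_x\|_{C^2}$, by \eqref{C2} and the bound on $\P(\xi\le\tau)$. For the third, put $\Psi_b(y):=\E^0[\sup_t\delta(t)G_b(y+X_t)]$. Since $Y_\xi\le1+\Delta Y_\xi$, the compensation formula bounds its expectation by
\[
\E[\Psi_b(Y_\xi);\,\xi\le\tau]\le m\Big(C\Psi_b(2)+\int_{z>1}\Psi_b(1+z)\Pi(dz)\Big).
\]
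By \eqref{int}, $\Psi_b\downarrow0$ pointwise as $b\to\infty$. For a fixed $b_0>x_0$ and $y\ge0$, log-concavity gives $f_{b_0}(y+w)\le f_{b_0}(y)(1+f_{b_0}(w))$. So $\Psi_b(y)\le Cf(b_0+y)$ for $b\ge b_0$, and the last integral tends to $0$ by Lemma~\ref{l:index}. For large $b$, the left side of \eqref{one} is therefore at most $1-c'm/2$, a contradiction.
\end{proof}

\subsection{Lowering the Ceiling}\label{s:lower}

We first show that a self near the ceiling expects to stop soon.

\begin{lemma}\label{l:short}
Suppose $f$ is bounded and $a^*<b<\infty$. There is a function $e(\eta)$, tending to $0$ as $\eta\downarrow0$, such that for every sustainable plan $\tau$ with ceiling $b$ and every stopping time $\sigma$,
\[
\E[(\tau-\sigma)\wedge1\mid\F_\sigma]\le e(\eta)\quad\text{on }\{\sigma<\tau,\ X_\sigma\ge b-\eta\}.
\]
\end{lemma}

\begin{proof}
If $X$ is regular, take $e(\eta):=\E^0[\tau_\eta\wedge1]$. Suppose $X$ is irregular, and let $K:=\gamma(b)\in(0,f(b)]$. By Proposition~\ref{p:sust}, $\tau_b$ is sustainable for $(f-K)^+$. On $\{\sigma<\tau\}$ we have $X_\sigma\le b$. Using first the sustainability of $\tau$ for $f$, and then Lemma~\ref{l:comp}(ii) for $(f-K)^+$,
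\[
K\,\E[1-\delta(\tau-\sigma)\mid\F_\sigma]\le\E[\delta(\tau-\sigma)(f(X_\tau)-K)\mid\F_\sigma]-(f(X_\sigma)-K)\le v(X_\sigma),
\]
where $v(y):=\E^y[\delta(\tau_b)(f(X_{\tau_b})-K)]-(f(y)-K)$. Under $\P^0$ we have $\tau_\eta=\tau_0$ for all small $\eta$, almost surely. Hence $v(y)\to v(b)$ as $y\uparrow b$. By \eqref{irr}, $v(b)=B(b)-q(f(b)-K)=0$. The claim now follows from \eqref{bounds}.
\end{proof}

The next lemma is the central step. A plan that starts near its ceiling essentially lives through at most one long gap between records. On such paths, resetting the clock makes little difference.

\begin{lemma}\label{l:lower}
Suppose $f$ is bounded and $r_0<\infty$. A sustainable plan with a finite ceiling $b>a^*$ has a ceiling strictly below $b$.
\end{lemma}

\begin{proof}
Fix $b'\in(a^*,b)$ and $K:=\gamma(b')/2>0$. Let $0<\eta<b-b'$, and suppose the plan does not have ceiling $b-\eta$. Restarting it at $\tau_{b-\eta}$, we may assume that $X_0\in[b-\eta,b]$ and $0<\tau\le\tau_b$. Put $m:=\E[\tau\wedge1]>0$. By sustainability, \eqref{slack}, and \eqref{bounds},
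\begin{equation}\label{gap}
Kc_\delta\,m\le\E\big[(\delta(\tau)-D_\tau)f(X_\tau)\big]\le\|f\|_\infty\,\E[\delta(\tau)-D_\tau].
\end{equation}

Fix $0<s<t_1\le1$. On $\{\tau\le t_1\}$, Lemma~\ref{l:D}(i) gives
\[
\delta(\tau)-D_\tau\le w(t_1)\,\tau,\qquad w(t_1):=\sup_{0<t\le t_1}\frac{\delta(t)-e^{-r_0t}}{t},
\]
and $w(t_1)\to0$ as $t_1\downarrow0$. Next, let $\zeta:=\inf\{t\ge s:X_t>\overline X_s\}$. There is no record time in $(s,\zeta)$. On $\{t_1<\tau<\infty\}$, Lemma~\ref{l:D}(iii) applied to $(s,\zeta\wedge\tau)$ gives $D_\tau\ge\delta(\tau)e^{-r_0(s+(\tau-\zeta)^+)}$, and so
\[
\delta(\tau)-D_\tau\le r_0s+(1+r_0)\big((\tau-\zeta)\wedge1\big)1_{\{\zeta<\tau\}}.
\]
On $\{\zeta<\tau\}$ we have $X_\zeta\ge X_0\ge b-\eta$, so Lemma~\ref{l:short} applies at $\zeta$. Moreover, $\P(\tau>t_1)\le m/t_1$ and $\P(\zeta<\tau)\le m/s$. Therefore
\[
\E[\delta(\tau)-D_\tau]\le m\Big(w(t_1)+\frac{r_0s}{t_1}+\frac{(1+r_0)e(\eta)}{s}\Big).
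\]
Choose $t_1$, then $s$, then $\eta$, so that the bracket is less than $Kc_\delta/\|f\|_\infty$. These choices do not depend on the restarted plan. For this $\eta$ we contradict \eqref{gap}.
\end{proof}

\begin{proposition}\label{p:lower}
Lemma~\ref{l:lower} holds without the assumptions that $f$ is bounded and $r_0<\infty$.
\end{proposition}

\begin{proof}
Let $\tau$ be sustainable with ceiling $b>a^*$. We modify $f$ and then $\delta$, keeping $\tau$ sustainable and the index at $b$ positive.

{\bf Step 1: a bounded payoff.} Fix $K\in(0,\gamma(b))$, and let $N>f(b+1)$. Put
\[
\eps_N:=\int(f(b+z)-N)^+\Pi(dz)+\E^b\Big[\sup_t\delta(t)(f(X_t)-N)^+\Big].
\]
By Lemma~\ref{l:index} and \eqref{int}, $\eps_N\to0$ as $N\to\infty$. We claim that, on $\{\sigma<\tau\}$,
\[
\E[\delta(\tau-\sigma)(f(X_\tau)-N)^+\mid\F_\sigma]\le\eps_N\,\E[(\tau-\sigma)\wedge1\mid\F_\sigma].
\]
Indeed, on $\{\tau\le\sigma+1\}$ we have $X_\tau\le b+\Delta X_\tau$. The compensation formula on $(\sigma,\tau\wedge(\sigma+1)]$ then accounts for the first term of $\eps_N$. On $\{\tau>\sigma+1\}$ we have $X_{\sigma+1}\le b$, and the Markov property at $\sigma+1$ accounts for the second.

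Choose $N$ with $\eps_N\le Kc_\delta$, and let $\tilde f:=(f\wedge N-K)^+$. By the claim and \eqref{bounds}, on $\{\sigma<\tau\}$,
\[
\E[\delta(\tau-\sigma)\tilde f(X_\tau)\mid\F_\sigma]\ge f(X_\sigma)-K+(Kc_\delta-\eps_N)\E[(\tau-\sigma)\wedge1\mid\F_\sigma]\ge f(X_\sigma)-K.
\]
The left side is also non-negative, so $\tau$ is sustainable for $\tilde f$. This payoff is bounded. It is log-concave because $u\mapsto\log(e^u-K)$ is increasing and concave. Its index at $b$ is at least $\gamma(b)-K>0$.

{\bf Step 2: a finite initial rate.} Let $g:=-\log\delta$ and $g_n(t):=\inf_{s\ge0}\{g(s)+n(t-s)^+\}$. Each $g_n$ is continuous, non-decreasing, sub-additive and unbounded, with $g_n(t)\le nt$, and $g_n\uparrow g$. Thus $\delta_n:=e^{-g_n}$ satisfies Assumption~\ref{a:delta}. Its initial rate $\sup_tg_n(t)/t$ is finite and increases to $r_0$.

Since $\delta_n\ge\delta$, the plan $\tau$ is sustainable for $(\delta_n,\tilde f)$. The constant $q$ for $\delta_n$ increases to that for $\delta$, by monotone convergence. The value $B(b)$ for $(\delta_n,\tilde f)$ tends to that for $(\delta,\tilde f)$, by dominated convergence, as $\tilde f$ is bounded. So the index at $b$ for $(\delta_n,\tilde f)$ is positive for large $n$, and Lemma~\ref{l:lower} applies to this pair.
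\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{t:main}
Let $X$ be any real L\'evy process, and suppose Assumptions~\ref{a:delta} and \ref{a:f} hold. Then $a^*$ in \eqref{astar} belongs to $[-\infty,\infty)$, and the following hold.
\begin{itemize}
\item[(i)] Under every $\P^x$, the plan $\tau_{a^*}$ is sustainable. Every sustainable plan $\tau$ satisfies
\[
\tau\le\tau_{a^*}\ \ \text{a.s.}\qquad\text{and}\qquad\E^x[\delta(\tau)f(X_\tau)]\le\E^x[\delta(\tau_{a^*})f(X_{\tau_{a^*}})].
\]
\item[(ii)] $R^*:=(a^*,\infty)$ is an optimal equilibrium, and it is contained in the closure of every equilibrium. A half-line $(a,\infty)$ is an equilibrium if and only if $a\le a^*$.
\item[(iii)] If $q<\infty$, in particular if $r_0<\infty$, then $\tau_{a^*}$ maximizes $\E^x[D_\tau f(X_\tau)]$ over all stopping times, for every $x$. If $q=\infty$, then $R^*=\{f>0\}$.
\end{itemize}
\end{theorem}

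\begin{proof}
Part (iii) and the bound $a^*<\infty$ follow from Proposition~\ref{p:classical} if $q<\infty$, and from $a^*=x_0$ if $q=\infty$.

By Proposition~\ref{p:sust} with $K=0$, for $a\le a^*$ the plan $\tau_a$ is sustainable and $(a,\infty)$ is an equilibrium. This is trivial for $a=-\infty$. Now let $\tau$ be sustainable, and let $b$ be the infimum of its ceilings. By Lemma~\ref{l:ceiling}, $b<\infty$. Since $\tau_a\downarrow\tau_b$ as $a\downarrow b$, the level $b$ is itself a ceiling. Proposition~\ref{p:lower} rules out $b>a^*$, so $\tau\le\tau_{a^*}$. Lemma~\ref{l:comp}(ii) completes the proof of (i).

If $R$ is an equilibrium, then (i) and Lemma~\ref{l:comp}(i) give $V(x,R)\le V(x,R^*)$ for all $x$. They also give $\rho_R^0=0$ $\P^x$-a.s. for $x>a^*$, so that $x\in\overline R$. This proves (ii).
\end{proof}

\begin{remark}
Part (iii) identifies the stopping rules of the two problems. Their values differ in general, since the agent still evaluates $\tau_{a^*}$ with $\delta$. The shape assumption on $f$ is natural for a theorem about all L\'evy processes. Even under exponential discounting, a payoff for which a threshold rule is optimal for every Brownian motion with drift must be increasing and log-concave \cite[Theorem 6.1]{HLY}.
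\end{remark}

The role of records has a simple reading. The threshold is decided by the marginal self, who stands at a record and considers waiting for the next one. She discounts that wait with a fresh clock. Each record is judged by a different self, and $D$ multiplies these judgments together.

\subsection{Diffusions}

The same reduction works in the setting of \cite{HZ}. In this subsection only, $X$ is a regular diffusion without killing on an interval $\X$. Its upper endpoint is not in $\X$, and its lower endpoint is either not in $\X$ or instantaneously reflecting. We assume $r_0<\infty$.

By Lemma~\ref{l:D}(ii), $\E^x[D_{\tau_a}]=\E^x[D_{\tau_y}]\,\E^y[D_{\tau_a}]$ for $x\le y\le a$. Hence there are positive functions $\psi$ and $\psi_r$, normalized to equal $1$ at a common point, such that
\[
\E^x[D_{\tau_a}]=\frac{\psi(x)}{\psi(a)},\qquad\E^x[e^{-r\tau_a}]=\frac{\psi_r(x)}{\psi_r(a)},\qquad x\le a.
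\]
The $\psi_r$ are the usual increasing fundamental solutions. By Lemma~\ref{l:D}(i), $\psi$ is continuous, strictly increasing, and unbounded.

\begin{theorem}\label{t:diff}
In this setting, let $f=\varphi(\log\psi)$, where $\varphi:\R\to[0,\infty)$ is continuous, non-decreasing, log-concave and not identically zero. Suppose \eqref{int} holds. Let $a^*$ be the largest maximizer of $f/\psi$, or $\inf\X$ if there is none. Then $\{x\in\X:x>a^*\}$ is an optimal equilibrium, and $\tau_{a^*}$ maximizes $\E^x[D_\tau f(X_\tau)]$ for every $x$. If $\delta(t)=\int e^{-rt}F(dr)$, then
\begin{equation}\label{geo}
\log\psi(x)=\int\log\psi_r(x)\,F(dr).
\end{equation}
\end{theorem}

\begin{proof}
Use $\log\psi$ as the coordinate, which does not change $D$. Then $f=\varphi$ and $\E^x[D_{\tau_a}]=e^{-(a-x)^+}$. Integration by parts gives \eqref{tail} and \eqref{dynkin}, with $\pi(dh)=e^{-h}dh$ and $\gamma=\varphi-\varphi'$. The function $\gamma^+$ is non-decreasing and left-continuous. Propositions~\ref{p:sust} and \ref{p:classical} used only these facts, \eqref{int}, Lemma~\ref{l:D}, and the strong Markov property, so they remain valid. The set $\{\gamma>0\}$ begins where $\varphi(x)e^{-x}$ starts to decrease strictly, which identifies $a^*$.

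Lemma~\ref{l:short} holds with $e(\eta)=\E^{b-\eta}[\tau_b\wedge1]$. The proof of Lemma~\ref{l:lower} then applies, with $\|f\|_\infty$ replaced by $f(b)$ because there is no overshoot. Finally, every equilibrium $R$ contains arbitrarily high points, since $J(x,R)<f(x)$ if $x>\sup R$ and $f(x)>0$. So $\rho_R^0$ has a ceiling in $\X$ under every $\P^x$, and we conclude as in Theorem~\ref{t:main}.

Under $\P^x$, the process $(\tau_y)_{x\le y\le a}$ is stochastically continuous and has independent increments, possibly with a jump to $\infty$ \cite[Chapter 4]{IM}. Its L\'evy--It\^o decomposition gives $k,d,\Lambda$, depending on $x$ and $a$, such that
\[
\log\frac{\psi_r(a)}{\psi_r(x)}=k+rd+\int(1-e^{-rt})\Lambda(dt),\qquad\log\frac{\psi(a)}{\psi(x)}=k+r_0d+\int(1-\delta(t))\Lambda(dt).
\]
Since $r_0=\int rF(dr)$, integrating the first identity against $F$ yields \eqref{geo}.
\end{proof}

Thus the agent uses the geometric mean of the fundamental solutions. For reflected Brownian motion, $\psi_r(x)=\cosh(\sqrt{2r}\,x)$ is log-convex, so $f(x)=x$ is covered. The threshold solves $a\int\sqrt{2r}\tanh(a\sqrt{2r})F(dr)=1$. For hyperbolic discounting this is the equation in \cite{HN} and \cite[Section 6.1]{HZ}.

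\section{Uniqueness of Closed Weak Equilibria}\label{s:weak}

We return to L\'evy processes. Many sets are equilibria only because a single self inside the stopping region cannot delay the stop. The following notion, from \cite{CL,BZZ,BWZ}, lets her impose a short delay.

\begin{definition}
A closed set $R$ is a weak equilibrium if $f\le J(\cdot,R)$ off $R$, and
\begin{equation}\label{weak}
\limsup_{\eps\downarrow0}\frac1\eps\Big(\E^x[\delta(\rho_R^\eps)f(X_{\rho_R^\eps})]-f(x)\Big)\le0,\quad x\in R.
\end{equation}
\end{definition}

\begin{theorem}\label{t:weak}
In addition to Assumptions~\ref{a:delta} and \ref{a:f}, suppose that $\delta\in C^1([0,\infty))$, that $x_0>-\infty$, and that $\log f$ is strictly concave on $(x_0,\infty)$. Suppose $X$ is neither non-increasing nor a driftless compound Poisson process. Then $[a^*,\infty)$ is the unique closed weak equilibrium.
\end{theorem}

\begin{proof}
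Here $r_0=-\delta'(0)<\infty$, and $B/f$ is strictly decreasing. So $\gamma$ is negative and bounded away from $0$ on compact subsets of $(x_0,a^*)$.

We use two standard facts. First, $\P^x(\tau_a\le\eps)=O(\eps)$ for $x<a$, by Dynkin's formula. Second,
\begin{equation}\label{same}
\rho_{[a,\infty)}=\tau_a\quad\P^x\text{-a.s., for all }x\le a.
\end{equation}
For regular $X$ this follows from the strong Markov property. For irregular $X$, failure of \eqref{same} forces $\sup_{[s,t]}X=a$ for some rationals $0<s<t$. That is a null event if $X_s$ has no atoms. By \cite[Theorem 27.4]{Sato}, the only other case is a compound Poisson process with negative drift. There, failure of \eqref{same} requires a jump that lands exactly on $a$, which also has probability zero.

{\bf Step 1: $R=[a^*,\infty)$ is a weak equilibrium.} The condition off $R$ follows from \eqref{same} and Proposition~\ref{p:sust}. Let $x\ge a^*$, and write $\rho^\eps:=\rho_R^\eps=\eps+u_\eps$. By Proposition~\ref{p:classical}, it suffices to show that
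\begin{equation}\label{oeps}
\E^x\big[(\delta(\rho^\eps)-D_{\rho^\eps})f(X_{\rho^\eps})\big]=o(\eps).
\end{equation}
There is no record time in $(\eps,\rho^\eps)$. Hence, on $\{\rho^\eps<\infty\}$,
\[
0\le\delta(\rho^\eps)-D_{\rho^\eps}\le\delta(\eps+u_\eps)-e^{-r_0\eps}\delta(u_\eps)\le r_0\eps\,\delta(\rho^\eps).
\]
If $\rho_R=0$, then $u_\eps\to0$, and the third expression is $o(\eps)$ because $\delta\in C^1$. If $\rho_R>0$, then $\rho^\eps=\rho_R$ for small $\eps$, and $D_{\rho_R}=\delta(\rho_R)$. Dominated convergence gives \eqref{oeps}.

From now on, $R$ is any closed weak equilibrium. Write $\rho^\eps:=\rho_R^\eps$ and $V(y):=\E^y[\delta(\rho^0)f(X_{\rho^0})]\ge f(y)$. Since $\rho^0$ is sustainable, Theorem~\ref{t:main}(i) gives $[a^*,\infty)\subseteq R$.

{\bf Step 2: $R\subseteq(x_0,\infty)$.} Let $\phi(y):=\sup_\tau\E^y[e^{-r_0\tau}(f\wedge1)(X_\tau)]$. This function is positive, bounded and uniformly continuous, and it vanishes at $-\infty$. By Proposition~\ref{p:classical} for exponential discounting, the supremum is attained by some $\tau_{a'}$, and $\phi\le f$ on $[a',\infty)$.

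Suppose $m:=\sup_R(\phi-f)>0$. The supremum is attained at some $x\in R$ with $x<a'$. For any $y$, Lemma~\ref{l:comp}(ii) with $\sigma'=\rho^0\wedge\tau_{a'}$ gives
\[
V(y)\ge\E^y[e^{-r_0\sigma'}f(X_{\sigma'})]\ge\E^y[e^{-r_0\sigma'}\phi(X_{\sigma'})]-m=\phi(y)-m.
\]
Also $\phi(x)=\E^x[e^{-r_0(\eps\wedge\tau_{a'})}\phi(X_{\eps\wedge\tau_{a'}})]$. As $\P^x(\tau_{a'}\le\eps)=O(\eps)$ and $\phi$ is uniformly continuous, this equals $e^{-r_0\eps}\E^x[\phi(X_\eps)]+o(\eps)$. Thus
\[
\E^x[\delta(\rho^\eps)f(X_{\rho^\eps})]\ge e^{-r_0\eps}\E^x[V(X_\eps)]\ge\phi(x)-me^{-r_0\eps}+o(\eps)=f(x)+r_0m\eps+o(\eps),
\]
contradicting \eqref{weak}. So $f\ge\phi>0$ on $R$.

Let $a:=\min R>x_0$. It remains to rule out $a<a^*$, which we now assume.

{\bf Step 3: the irregular case.} By \eqref{same}, $X$ does not visit $R$ during $(0,\tau_a)$ under $\P^a$. Using $V\ge f$ and \eqref{irr},
\[
\E^a[\delta(\rho^\eps)f(X_{\rho^\eps})]\ge\E^a[\delta(\tau_a)f(X_{\tau_a});\,\tau_a>\eps]\ \longrightarrow\ f(a)-q\gamma(a)>f(a).
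\]
This contradicts \eqref{weak}.

{\bf Step 4: the regular case.} Fix $b'\in(a,a^*)$ and $c>0$ with $\gamma\le-c$ on $[a,b']$. For $b\in(a,b']$, let
\[
\Gamma(t,z):=\E^z\big[\delta(t+\tau_b)(f(X_{\tau_b})+c)\big]-\delta(t)(f(z)+c).
\]
This vanishes for $z\ge b$. By \eqref{dynkin} with $K=-c$, we have $\Gamma(0,z)\ge0$ on $[a,b]$. Define
\[
\omega(u):=\sup_{t>0}\frac{\delta(t+u)-\delta(t)\delta(u)}{(1-\delta(t))\,\delta(u)}\in[0,1].
\]
The quotient tends to $0$ as $(t,u)\to(0,0)$, since $\delta\in C^1$ and $\delta'(0)\ne0$. It also tends to $0$ as $u\downarrow0$, uniformly for $t$ bounded away from $0$. Hence $\omega(0+)=0$. By regularity and \eqref{int}, we can choose $b$ so close to $a$ that $\E^z[\omega(\tau_b)\delta(\tau_b)(f(X_{\tau_b})+c)]\le c/2$ for all $z\in[a,b]$. Then
\begin{equation}\label{Gamma}
\Gamma(t,z)\le\Gamma(0,z)+\tfrac c2(1-\delta(t)),\quad t\ge0,\ z\ge a.
\end{equation}

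By quasi-left-continuity and regularity, the passage time and position are a.s. continuous at each fixed level. So $\Gamma(0,\cdot)$ is continuous. Its maximum over $R$ is therefore attained at some $x\in R\cap[a,b)$; we take $x=a$ if the maximum is $0$. Let $\sigma:=\rho^\eps\wedge\tau_b$. The strong Markov property gives
\[
f(x)+c+\Gamma(0,x)=\E^x\big[\delta(\sigma)(f(X_\sigma)+c)+\Gamma(\sigma,X_\sigma);\ \sigma<\infty\big].
\]
Since $X_\sigma\in R\cup[b,\infty)$, \eqref{Gamma} and the choice of $x$ imply
\begin{equation}\label{gain}
\E^x[\delta(\sigma)f(X_\sigma)]\ge f(x)+\tfrac c2\,\E^x[1-\delta(\sigma)]\ge f(x)+\tfrac c2r_0\eps+o(\eps).
\end{equation}

Finally, we pass from $\sigma$ to $\rho^\eps$. On $\{\tau_b\ge\eps\}$, the inequality $V\ge f$ shows that $\E^x[\delta(\rho^\eps)f(X_{\rho^\eps})\mid\F_\sigma]\ge\delta(\sigma)f(X_\sigma)$. On $\{\tau_b<\eps\}$, this conditional expectation is at least
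\[
\delta(\eps)\E^x[f(X_\eps)\mid\F_\sigma]\ge(1-o(1))f(X_\sigma).
\]
The error is uniform, because $f(y-w)/f(y)\ge f(b-w)/f(b)$ for $y\ge b$ and $w\ge0$. Moreover,
\[
\E^x[f(X_{\tau_b});\,\tau_b<\eps]\le f(b+1)\P^x(\tau_b<\eps)+\eps\int_{z>1}f(b+z)\Pi(dz)=O(\eps).
\]
So replacing $\sigma$ by $\rho^\eps$ on the left of \eqref{gain} loses at most $o(\eps)$. This contradicts \eqref{weak}.
\end{proof}

\section{Examples}\label{s:ex}

Let $\kappa(r,\theta)$ be the function \eqref{kappa} for $\delta(t)=e^{-rt}$. It is the Laplace exponent of $(T,H)$. By Fristedt's formula \cite[Chapter VI]{Bertoin}, or the Spitzer--Baxter identity in the compound Poisson case, there is a constant $C>0$ such that
\[
\kappa(r,\theta)=C\exp\Big(\int_0^\infty\E^0\big[e^{-t}-e^{-rt-\theta X_t};\,X_t>0\big]\frac{dt}{t}\Big),\quad r>0,\ \theta\ge0.
\]
Following \cite{EWZ}, call $\delta$ {\it weighted} if $\delta(t)=\int e^{-rt}F(dr)$ for a probability measure $F$ on $(0,\infty)$. Such functions satisfy Assumption~\ref{a:delta}, and Tonelli's theorem gives
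\begin{equation}\label{mix}
\kappa_\delta(\theta)=\int\kappa(r,\theta)F(dr).
\end{equation}

\subsection{Perpetual American Options}

\begin{proposition}\label{p:put}
Let $X$ be any L\'evy process and $K>0$. Suppose $q<\infty$.
\begin{itemize}
\item[(i)] For the put $(K-S)^+$ on $S=e^{-X}$, an optimal equilibrium is to exercise when $S<s^*:=K\kappa_\delta(0)/\kappa_\delta(1)$.
\item[(ii)] Suppose $\sum_n\delta(n)\E^0[e^{X_n}]<\infty$. For the call $(S-K)^+$ on $S=e^X$, an optimal equilibrium is to exercise when $S>K\kappa_\delta(0)/\kappa_\delta(-1)$. Here $\kappa_\delta(-1)$ is defined by \eqref{kappa} and is positive.
\end{itemize}
If $q=\infty$, the same statements hold with threshold $K$.
\end{proposition}

\begin{proof}
The payoff $f(x)=(K-e^{-x})^+$ is bounded, and $\gamma(x)=K-e^{-x}\kappa_\delta(1)/\kappa_\delta(0)$. For $f(x)=(e^x-K)^+$, we have $\E^0[\sup_{t\le1}e^{X_t}]<\infty$ by \cite[Theorem 25.18]{Sato}. Hence $\sum_n\E^0[\sup_{n\le t\le n+1}\delta(t)e^{X_t}]<\infty$, which gives \eqref{int}. In this case $\gamma(x)=e^x\kappa_\delta(-1)/\kappa_\delta(0)-K$, and $\kappa_\delta(-1)>0$ because $a^*<\infty$. Now apply Theorem~\ref{t:main}.
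\end{proof}

Together with \eqref{mix}, this proves \eqref{intro}. If $dS=\mu S\,dt+\sigma S\,dW$ and $\nu:=\mu/\sigma^2-1/2$, then for $X=-\log S$ we may take $\kappa(r,\theta)=\theta+\nu+\sqrt{\nu^2+2r/\sigma^2}$. So
\[
s^*=\frac{\lambda K}{1+\lambda},\qquad\lambda=\int\Big(\nu+\sqrt{\nu^2+2r/\sigma^2}\Big)F(dr).
\]
For $F(dr)=\beta^{-1}e^{-r/\beta}dr$ this is the threshold of \cite[Section 6.3]{HZ}.

For a model with jumps, let $X$ be a double exponential jump diffusion whose upward jumps have mean $1/\eta$. Let $0<\beta_1(r)<\eta<\beta_2(r)$ be the positive points at which its rational cumulant function equals $r$. The first-passage formulas of \cite{KW} show that $\kappa(r,\theta)$ is proportional to $(\theta+\beta_1)(\theta+\beta_2)/(\theta+\eta)$. The factor is $d_H$, as one sees by letting $\theta\to\infty$, so it does not depend on $r$. Hence, if $q<\infty$,
\[
s^*=K\,\frac{1+\eta}{\eta}\cdot\frac{\int\beta_1\beta_2\,dF}{\int(1+\beta_1)(1+\beta_2)\,dF}.
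\]

\begin{remark}
Under hyperbolic discounting, \eqref{int} fails for a call on an asset whose mean grows. Theorem~\ref{t:main} does not cover this case, although it covers every capped call. Without \eqref{int} an optimal equilibrium need not exist; see \cite[Section 6.2]{HZ}.
\end{remark}

\subsection{When the Agent Cannot Wait}

\begin{proposition}\label{p:never}
Suppose $X$ has a non-zero Gaussian part and $\delta$ is weighted. Then $q=\infty$ if and only if
\begin{equation}\label{test}
\int_0^1\frac{1-\delta(t)}{t^{3/2}}\,dt=\infty.
\end{equation}
If \eqref{test} holds, then for every payoff satisfying Assumption~\ref{a:f}, every sustainable plan stops no later than the first entry into $\{f>0\}$. If it fails, the put has $s^*<K$.
\end{proposition}

\begin{proof}
A process with a Gaussian part creeps in both directions, so $d_H>0$ for both $X$ and $-X$ \cite[Chapter 7]{Kyp}. Let $\mathbf e_r$ be an independent exponential time with rate $r$. Under $\P^0$, the variables $\sqrt r\,\overline X_{\mathbf e_r}$, $r\ge1$, are tight; this follows from Doob's inequality after removing the large jumps. By the Wiener--Hopf factorization,
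\[
\kappa(r,0)=\kappa(r,\sqrt r)\,\E^0\big[e^{-\sqrt r\,\overline X_{\mathbf e_r}}\big]\ge c\sqrt r,\quad r\ge1,
\]
for some $c>0$. The same bound holds for the exponent $\hat\kappa$ of $-X$, and $\kappa(r,0)\hat\kappa(r,0)$ is a constant multiple of $r$. So $\kappa(r,0)$ is comparable to $\sqrt r$ for $r\ge1$.

By \eqref{mix}, $q=\infty$ if and only if $\int\sqrt r\,F(dr)=\infty$. This is equivalent to \eqref{test}, because $\int_0^\infty t^{-3/2}(1-e^{-rt})\,dt$ is a constant multiple of $\sqrt r$. The remaining claims follow from Theorem~\ref{t:main} and from $\kappa_\delta(1)\ge\kappa_\delta(0)+d_H$.
\end{proof}

The functions $\delta(t)=e^{-t^\alpha}$, $0<\alpha\le1$, proposed in \cite{EP}, are weighted. They satisfy \eqref{test} exactly when $\alpha\le1/2$. Brownian paths have so many short gaps between records that, for such $\alpha$, the resets drive $D$ to zero at once. No drift, however favorable, can compensate.

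\subsection{Noise Can Lower the Value of a Put}

Let $N$ be a unit-rate Poisson process and $W$ an independent Brownian motion. For $\sigma\ge0$, consider the put on
\[
S^\sigma_t=S_0\,e^{-N_t}\cdot e^{-\sigma W_t-\sigma^2t/2},
\]
and let $s^*(\sigma)$ be its threshold. The last factor is an independent martingale with mean one. Under exponential discounting, Jensen's inequality shows that it cannot lower the value of the put. This property characterizes exponential discounting within our class.

\begin{proposition}\label{p:noise}
If $\delta$ satisfies Assumption~\ref{a:delta} and is not exponential, then $\liminf_{\sigma\downarrow0}s^*(\sigma)>s^*(0)$. For $S_0$ strictly between these two numbers, the optimal equilibrium value for all small $\sigma>0$ is strictly less than the value for $\sigma=0$.
\end{proposition}

\begin{proof}
By \eqref{pi} and \eqref{tail},
\begin{equation}\label{sint}
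\frac{s^*(\sigma)}K\ge1-\int_0^\infty e^{-a}\,\E^0[D_{\tau_a}]\,da,
\end{equation}
with equality when $q<\infty$, and in particular when $\sigma=0$. Let $0=J_0<J_1<\cdots$, where $J_i$ is the $i$th jump time of $N$, and fix $a\in(n-1,n)$. For $\sigma=0$ we have $\E^0[D_{\tau_a}]=p_0^n$, where $p_0:=\E[\delta(J_1)]$.

Let $g_i^\sigma$ be the first maximizer of $W_t+\sigma t/2$ on $[J_{i-1},J_i]$. Almost surely, for all small $\sigma>0$, we have $\tau_a=J_n$, and all $J_i$ and $g_i^\sigma$ with $i\le n$ are record times. By Lemma~\ref{l:D},
\[
D_{\tau_a}\le\prod_{i=1}^n\delta(g_i^\sigma-J_{i-1})\,\delta(J_i-g_i^\sigma).
\]
Brownian maxima are unique, so $g_i^\sigma\to g_i^0$. Hence
\[
\limsup_{\sigma\downarrow0}\E^0[D_{\tau_a}]\le p_1^n,\qquad p_1:=\E[\delta(g_1^0)\delta(J_1-g_1^0)].
\]
By the arcsine law, $(g_1^0,J_1-g_1^0)$ has a positive density on $(0,\infty)^2$. Since $\delta$ is not exponential, \eqref{DI} is strict on a non-empty open set. Thus $p_1<p_0$, and Fatou's lemma in \eqref{sint} proves the first claim.

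For $S_0$ as stated and small $\sigma>0$, the value is $K-S_0$. For $\sigma=0$ and $x=-\log S_0$, we have $\gamma(x)<0$. By Lemma~\ref{l:comp}(ii) and \eqref{irr}, the value is then at least $f(x)-q\gamma(x)>K-S_0$.
\end{proof}

Without noise, the selves who wait for the next jump all face the same choice, and they can sustain the wait together. Small noise barely changes their payoffs, but it creates new records during the wait. The selves at those records are the first to stop, and the wait unravels from there.

\end{document}
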